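# FIXED POINTS OF UNIFORMLY LIPSCHITZ OPERATORS WITH BOUNDED ORBITS AND ALMOST PSEUDOCONTRACTIVE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a uniformly $\kappa$-Lipschitz self-map of a closed convex subset of a real Hilbert space, and suppose that $T$ has a bounded orbit. We prove that $T$ has a fixed point whenever the one-sided Lipschitz constants of its iterates are eventually at most $1+\varepsilon(\kappa)$. Here $\varepsilon(\kappa)>0$ is explicit but very small, $\kappa$ is arbitrary, and the domain may be unbounded. Under the same assumptions we obtain a global error bound and a retraction onto the fixed point set that is Hölder continuous on bounded sets. In particular, a uniformly Lipschitz asymptotically pseudocontractive self-map of such a set has a fixed point if and only if it has a bounded orbit.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $T:C\to C$ is an operator with fixed point set $Fix(T)$. Following Schu [9], $T$ is called asymptotically pseudocontractive if
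$$\langle T^nx-T^ny,x-y\rangle\le\tau_n\|x-y\|^2,\qquad x,y\in C,\ n\ge1, \tag{1}$$
with $\tau_n\to1$. Shen, Chen and Yao [10] study an iterative scheme for a uniformly Lipschitz operator of this kind on $C=H$, combined with a quasimonotone variational inequality. They assume that $Fix(T)\ne\emptyset$. This suggests the following question.

*Does a bounded orbit already force such an operator to have a fixed point, and is it necessary that $\tau_n$ tend exactly to $1$?*

For two-sided bounds the answers are known. A nonexpansive operator with a bounded orbit has a fixed point [3], and so does an asymptotically nonexpansive self-map of a bounded $C$ [5]. Goebel and Kirk [6] found that the constant $1$ can be exceeded: uniformly $\kappa$-Lipschitz self-maps of a bounded $C$ have fixed points if $\kappa$ is close to $1$. Lifshitz [7] reached $\kappa<\sqrt2$. The sharp threshold is determined in the recent preprints [8, 14], and by Baillon's example [1] it cannot exceed $\pi/2$.

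These theorems do not apply under (1), which permits large Lipschitz constants. For example, the involution of $\mathbb R$ equal to $-\kappa x$ for $x\ge0$ and to $-x/\kappa$ for $x<0$ satisfies (1) with $\tau_n=1$, for every $\kappa\ge1$. The closest existence theorem known to us is due to Zhou [13]. It requires $\tau_n\to1$, a bounded $C$, and an operator that is uniformly Lipschitz and uniformly asymptotically regular.

In this paper we answer both parts of the question for uniformly $\kappa$-Lipschitz operators. A bounded orbit suffices, and $\tau_n\to1$ can be relaxed to $\limsup\tau_n<1+\varepsilon(\kappa)$. Neither boundedness of $C$ nor asymptotic regularity is needed.

As in [6, 7], the proof repeatedly shrinks an orbit. It uses invariant means as in [11] and an average of resolvents (compare [2]). The main step is to choose one approximate fixed point of this average and compare it with approximate fixed points of each iterate $T^m$ separately.

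## 2. Preliminaries

Fix $\kappa\ge1$, $\varepsilon>0$ and $k=2\kappa$. We assume:

- **(A1)** $\|T^nx-T^ny\|\le\kappa\|x-y\|$ for all $x,y\in C$ and $n\ge1$.
- **(A2)** There is $n_0$ such that (1) holds with $\tau_n=1+\varepsilon$ for all $n\ge n_0$.
- **(A3)** Some orbit of $T$ is bounded.

By (A1) and (A3), every orbit is bounded. Put
$$\Delta_m(x)=\|x-T^mx\|,\qquad r(x)=\sup_{m\ge1}\Delta_m(x).$$
The functions $\Delta_m$ and $r$ are $k$-Lipschitz, and $\Delta_m(T^nx)\le\kappa\Delta_m(x)$. Condition (A2) says that, for $m\ge n_0$, the operator $A=I-T^m$ satisfies
$$\langle Av,y-v\rangle\le\langle Ay,y-v\rangle+\varepsilon\|y-v\|^2,\qquad v,y\in C. \tag{2}$$

Fix a Banach limit $\mathrm M_n$. For a bounded sequence $\{a_n\}\subset H$, define $\mathrm M_na_n$ by $\langle \mathrm M_na_n,h\rangle=\mathrm M_n\langle a_n,h\rangle$. This mean is shift invariant, lies in the closed convex hull of the sequence, and satisfies $\|\mathrm M_na_n\|^2\le \mathrm M_n\|a_n\|^2$. Since $\Delta_m(x)\le\Delta_{n+m}(x)+\kappa\Delta_n(x)$, we have
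$$r(x)\le k\,\mathrm M_n\Delta_n(x). \tag{3}$$

The *centre* of the orbit of $x$ is $Zx=\mathrm M_nT^nx$. The map $Z:C\to C$ is $\kappa$-Lipschitz, $ZT=Z$, and $\|Zx-x\|\le r(x)$.

For $x\in C$, let $J_nx\in C$ be the fixed point of the $\frac12$-Lipschitz map
$$y\mapsto(1-k^{-1})x+k^{-1}T^ny.$$
Then $J_n$ is $2$-Lipschitz. Write
$$U_nx:=x-J_nx=\frac{x-T^nJ_nx}{k}=\frac{J_nx-T^nJ_nx}{k-1}. \tag{4}$$

**Lemma 2.1.** *For $x\in C$,*
$$\|U_nx\|\le r(x),\qquad r(x)^2\le\tfrac94k^4\,\mathrm M_n\|U_nx\|^2. \tag{5}$$
*The operator $J:C\to C$ defined by $Jx=\mathrm M_nJ_nx$ satisfies*
$$\|Jx-Jy\|^2+\mathrm M_n\|U_nx-U_ny\|^2\le(1+8\varepsilon)\|x-y\|^2. \tag{6}$$

*Proof.* By (4) and (A1), $\big|k\|U_nx\|-\Delta_n(x)\big|\le\frac k2\|U_nx\|$. Together with (3), this gives (5). For $n\ge n_0$, relations (2) and (4) give
$$\langle U_nx-U_ny,J_nx-J_ny\rangle\ge-\varepsilon\|J_nx-J_ny\|^2\ge-4\varepsilon\|x-y\|^2.$$
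Expand the squared norm of $x-y=(J_nx-J_ny)+(U_nx-U_ny)$ and take the mean to obtain (6). ∎

The next lemma says that centres are approximate solutions of the dual variational inequality for $I-T^m$.

**Lemma 2.2.** *For $m\ge n_0$ and $v,y\in C$,*
$$\langle v-T^mv,Zy-v\rangle\le\tfrac18k^2\Delta_m(y)^2+\varepsilon\big(\|v-Zy\|+2r(y)\big)^2.$$

*Proof.* Apply (2) to $y_n=T^ny$, noting that
$$2\langle y_n-y_{n+m},y_n-v\rangle=\|y_n-v\|^2-\|y_{n+m}-v\|^2+\Delta_m(y_n)^2.$$
The first two terms on the right have the same mean. It remains to use $\Delta_m(y_n)\le\kappa\Delta_m(y)$ and $\|y_n-Zy\|\le2r(y)$. ∎

We also need a form of the Brøndsted–Rockafellar property for monotone operators (compare [4]).

**Lemma 2.3.** *Let $m\ge n_0$, $w\in C$, $\gamma>0$ and $\alpha\ge\varepsilon\gamma^2$. Suppose that*
$$\langle v-T^mv,w-v\rangle\le\alpha\big(1+\gamma^{-2}\|v-w\|^2\big)\qquad\text{for all }v\in C.$$
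*Then some $v\in C$ satisfies $\|v-w\|\le\gamma$ and $\Delta_m(v)\le2\alpha/\gamma$.*

*Proof.* Put $\mu=\gamma^2/(2\alpha)$, so that $\mu\varepsilon<1$. The Lipschitz self-map $Gv=(w+\mu T^mv)/(1+\mu)$ of $C$ has one-sided Lipschitz constant at most $\mu(1+\varepsilon)/(1+\mu)<1$. Hence $(1-t)I+tG$ is a strict contraction for small $t>0$.

Its fixed point $v$ satisfies $w-v=\mu(v-T^mv)$. The hypothesis at this $v$ gives $\|v-w\|\le\gamma$, and therefore $\Delta_m(v)\le\gamma/\mu$. ∎

**Lemma 2.4.** *Let $m\ge n_0$ and $d,\gamma>0$.*

(i) *Let $Y\subset C$ have diameter at most $D$, where $\gamma\le D\le d/\varepsilon$, and suppose that $\Delta_m\le d$ on $Y$. Then every $w\in\overline{\rm conv}\,Y$ is within $\gamma$ of a point $v\in C$ with $\Delta_m(v)\le8dD/\gamma$.*

(ii) *If $\Delta_m(y)\le d$ and $2\varepsilon(\gamma^2+4r(y)^2)\le d^2$, then $Zy$ is within $\gamma$ of a point $v\in C$ with $\Delta_m(v)\le k^2d^2/(2\gamma)$.*

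*Proof.* (i) Let $v\in C$ and $t=\|v-w\|/\gamma$. For $y\in Y$ we have $\|y-v\|\le D(1+t)$, so (2) gives
$$\langle v-T^mv,y-v\rangle\le dD\big[(1+t)+(1+t)^2\big]\le4dD(1+t^2).$$
The left side is continuous and affine in $y$, so we may replace $y$ by $w$. Apply Lemma 2.3 with $\alpha=4dD$.

(ii) We have $(\gamma t+2r(y))^2\le(\gamma^2+4r(y)^2)(1+t^2)$. By Lemma 2.2, we may therefore apply Lemma 2.3 with $w=Zy$ and $\alpha=k^2d^2/4$. ∎

## 3. Main results

From now on, let
$$\varepsilon=\varepsilon(\kappa):=2^{-k^{70}},\qquad j=\lceil64\log_2k\rceil,\qquad R=k^{j+5},\qquad s=R^{-4}.$$
These numbers depend only on $\kappa$. We have not tried to optimize them.

**Algorithm 3.1.** Choose $x_0\in C$. Given $x=x_i$, define $x_{i+1}=\Theta x$ as follows.

*Step 1.* Find $p\in C$ such that
$$p=sZx+(1-s)Jp. \tag{7}$$

*Step 2.* Put $w_n=T^nJ_np$ for $n\ge1$, and set $\Theta x=\mathrm M_nZw_n$.

**Remark 3.1.** We check below that $\varepsilon\le s/24$. By (6), the right side of (7) is then $(1-s/2)$-Lipschitz in $p$. Thus $p$ exists, is unique, and is a $2\kappa$-Lipschitz function of $x$. It follows that $\Theta$ is Lipschitz with constant $4\kappa^3=k^3/2$. Also $\Theta T=\Theta$, and $\Theta x=x$ for $x\in Fix(T)$.

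**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ satisfy (A1)–(A3) with $\varepsilon=2^{-(2\kappa)^{70}}$. Then $Fix(T)\neq\emptyset$. For every $x_0\in C$, the sequence of Algorithm 3.1 converges strongly to a point $Qx_0\in Fix(T)$, and*
$$\|x_i-Qx_0\|\le K\,2^{-i}r(x_0),\qquad i\ge0, \tag{8}$$
*where $K=2R^3$ depends only on $\kappa$.*

*Proof.* We show that, for every $x\in C$,
$$\|\Theta x-x\|\le R^3r(x),\qquad r(\Theta x)\le\tfrac12r(x). \tag{9}$$
This makes $\{x_i\}$ a Cauchy sequence and gives (8). The limit is a fixed point because $r$ is continuous.

The case $r(x)=0$ is trivial. The hypotheses and the construction are invariant under dilations, so we assume $r(x)=1$.

We use the auxiliary numbers
$$\delta=k^32^{1-2^j},\quad\gamma=R^{-2},\quad\theta=k^{-18},\quad B=R^{25\log_2R},\quad L=\lfloor4k^{28}\log_2R\rfloor .$$
They satisfy
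$$R\ge k^{69},\qquad20kL\le R,\qquad R^{25}\le B^L\le\delta^{-1/4},\qquad\varepsilon\le\delta^2R^{-4}. \tag{10}$$
To see this, note that $k^{64}\le2^j\le2k^{64}$ and $\log_2R\le\min\{70k^2,R^{1/4}\}$. Thus $20kL\le80k^{29}R^{1/4}\le R$. Next,
$$4\log_2B^L\le400\cdot70^3k^{34}\le k^{62}\le\log_2(1/\delta).$$
Finally, $\log_2(R^4/\delta^2)\le280k^2+4k^{64}\le k^{70}$. In particular, (10) gives $\varepsilon\le s/24$.

**Claim 1.** *The solution $p$ of (7) satisfies*
$$\mathrm M_n\|U_np\|^2\le\tfrac14k^2,\quad r(p)\le k^3,\quad\|p-Zx\|\le\tfrac12kR^2,\quad\|p-Jp\|\le k\gamma. \tag{11}$$

Use Lemma 2.2 with $y=x$, $m=n\ge n_0$ and $v=J_np$. By (4),
$$\|U_np\|^2+\langle U_np,Zx-p\rangle\le\tfrac18k^2+3\varepsilon\big(\|U_np\|^2+\|p-Zx\|^2+4\big).$$
By (7), $\mathrm M_nU_np=p-Jp=\frac s{1-s}(Zx-p)$. Taking the mean and using $\varepsilon\le s/24$, we obtain
$$\mathrm M_n\|U_np\|^2+s\|p-Zx\|^2\le\tfrac14k^2.$$
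This and (5) prove (11).

Now fix $m\ge n_0$. The point $p$ does not depend on $m$.

**Claim 2.** *The number $f=\inf\{\|y-p\|^2:y\in C,\ \Delta_m(y)\le\delta\}$ is at most $R^2$.*

Put $d_i=k^32^{1-2^i}$, so that $d_0=k^3$, $d_{i+1}=d_i^2/(2k^3)$ and $d_j=\delta$. Starting from $y_0=p$, we construct $y_i\in C$ for $i\le j$ with
$$\Delta_m(y_i)\le d_i,\qquad\|y_i-p\|\le k^{i+5}.$$

Suppose that $y_i$ is given and $i<j$. Then $r(y_i)\le2kR$, so (10) permits Lemma 2.4(ii) with radius $k^5$. It yields $y_{i+1}$ with $\Delta_m(y_{i+1})\le d_{i+1}$ and
$$\|y_{i+1}-p\|\le k^5+\|Zy_i-Zp\|+\|Zp-p\|\le k^5+\tfrac k2\|y_i-p\|+k^3\le k^{i+6}.$$
For $i=0$, the last inequality uses $y_0=p$. The point $y_j$ proves the claim.

**Claim 3.** *Let $q\in C$ satisfy $\|q-p\|\le2R$ and $\Delta_m(q)\le d$, where $d\ge\delta$. Then there are $v^{(n)}\in C$, $n\ge1$, and $q^+\in C$ with*
$$\|v^{(n)}-J_nq\|\le3\gamma,\qquad\|q^+-Jq\|\le4\gamma,\qquad\Delta_m(v^{(n)}),\ \Delta_m(q^+)\le Bd.$$

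Note that $r(q)\le3kR$. Fix $n$ and put $v_0=q$. We construct $v_i\in C$ with
$$\|v_i-J_nq\|\le2^{-i}r(q)+2\gamma,\qquad\Delta_m(v_i)\le R^{5i}d. \tag{12}$$
For $i=0$, this follows from (5). If (12) holds for $i$, then $\|v_i-q\|\le7kR$, and hence
$$\|T^nv_i-q\|\le7\kappa kR+3kR\le R^2.$$
Apply Lemma 2.4(i) to $Y=\{q,T^nv_i\}$ with $D=R^2$. It gives a point $v_{i+1}$ within $\gamma$ of $(1-k^{-1})q+k^{-1}T^nv_i$, with
$$\Delta_m(v_{i+1})\le8\kappa R^4R^{5i}d\le R^{5(i+1)}d.$$
The map defining $J_nq$ is $\frac12$-Lipschitz, so (12) holds for $i+1$.

Take $\ell=\lceil4\log_2R\rceil$ and $v^{(n)}=v_\ell$. Then $\|v^{(n)}-J_nq\|\le3\gamma$. The set $\{v^{(n)}:n\ge1\}$ has diameter at most $14kR\le R^2$. One more application of Lemma 2.4(i) gives $q^+$ within $\gamma$ of $\mathrm M_nv^{(n)}$, with $\Delta_m(q^+)\le R^{5(\ell+1)}d\le Bd$. This proves the claim.

For $q\in C$, put
$$E(q)=\mathrm M_n\|U_nq-U_np\|^2.$$

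**Claim 4.** *There is $q\in C$ with $\|q-p\|\le2R$, $\Delta_m(q)\le B^{L-1}\delta$ and $E(q)\le\theta$.*

In the situation of Claim 3, (11) gives $\|q^+-p\|\le\|Jq-Jp\|+3k\gamma$. Also $\|Jq-Jp\|\le3R$. Hence, by (6) and (10),
$$\|q^+-p\|^2\le\|q-p\|^2-E(q)+20k/R.$$

Choose $q_0$ with $\Delta_m(q_0)\le\delta$ and $\|q_0-p\|^2\le f+1$. Put $q_{i+1}=q_i^+$ and $S_i=\sum_{l<i}E(q_l)$. By induction and (10), for $0\le i\le L$,
$$\Delta_m(q_i)\le B^i\delta\le\delta^{3/4},\qquad\|q_i-p\|^2\le f+1-S_i+\frac{20ki}{R}\le f+2-S_i. \tag{13}$$
In particular $\|q_i-p\|\le2R$, so Claim 3 applies at each stage, and $S_L\le R^2+2$.

We now use the minimality of $f$. Let $q=q_i$. By Lemma 2.4(ii) and (10), the centre $Zq$ is within $\gamma$ of a point $y\in C$ with
$$\Delta_m(y)\le k^2R^2\delta^{3/2}\le\delta.$$
Since $\|Zq-p\|\le4kR$, it follows that
$$f\le\|Zq-p\|^2+1. \tag{14}$$

To estimate the right side, apply Lemma 2.2 with $y=p$, $v=q$ and exponent $n\ge n_0$, and take the mean over $n$. This gives
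$$\langle Zq-q,q-Zp\rangle\le\tfrac18k^8+\varepsilon(2R+3k^3)^2\le\tfrac18k^8+1.$$
Therefore
$$\begin{aligned}\|Zq-p\|^2&=\|q-p\|^2+\|Zq-q\|^2+2\langle Zq-q,q-Zp\rangle+2\langle Zq-q,Zp-p\rangle\\&\le\|q-p\|^2+2r(q)^2+k^6+\tfrac14k^8+2.\end{aligned} \tag{15}$$
By (5) and (11), $2r(q)^2\le9k^4E(q)+\frac94k^6$. Combining this with (13)–(15), we find
$$S_i\le9k^4E(q_i)+\tfrac{13}4k^6+\tfrac14k^8+5\le k^9\big(1+E(q_i)\big). \tag{16}$$

Suppose that $E(q_i)>\theta$ for all $i<L$. Then (16) gives $S_i\le k^{28}E(q_i)$, so $S_{i+1}\ge(1+k^{-28})S_i$. Since $S_1>\theta$ and $L-1\ge3k^{28}\log_2R$,
$$S_L\ge\theta\,2^{(L-1)k^{-28}}\ge\theta R^3>R^2+2.$$
This contradiction proves Claim 4.

**Claim 5.** *The points $w_n$ of Algorithm 3.1 satisfy $\mathrm M_n\Delta_m(w_n)^2\le21k^2\theta$.*

Take $q$ from Claim 4. By Claim 3 and (10), for all $n$,
$$\Delta_m(J_nq)\le B^L\delta+3k\gamma\le4k\gamma\le\sqrt\theta.$$
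The definition of $J_n$ and (A1) give
$$\|J_{n+m}q-J_nq\|=k^{-1}\|T^{n+m}J_{n+m}q-T^nJ_nq\|\le\tfrac12\|J_{n+m}q-J_nq\|+\tfrac12\Delta_m(J_nq).$$
Thus $\|U_{n+m}q-U_nq\|\le\sqrt\theta$. Since $E(q)\le\theta$, shift invariance and Minkowski's inequality transfer this estimate to $p$:
$$\mathrm M_n\|U_{n+m}p-U_np\|^2\le9\theta.$$
By (4), $w_n=p-kU_np$. Hence
$$\Delta_m(w_n)\le\|w_n-w_{n+m}\|+\|T^{n+m}J_{n+m}p-T^{n+m}J_np\|\le\tfrac32k\|U_{n+m}p-U_np\|,$$
and the claim follows.

**Completion of the proof.** Write $b=\Theta x$. By (5) and (11), $\|w_n-p\|\le k^4$. Consequently
$$r(w_n)\le k^6,\qquad\|Zw_n-p\|\le k^7,\qquad\|b-p\|\le k^7.$$
It follows that $\|b-x\|\le k^7+\frac12kR^2+1\le R^3$, which is the first inequality in (9).

Apply Lemma 2.2 with $y=w_n$ and take the mean. By Claim 5 and (10), for all $v\in C$,
$$\langle v-T^mv,b-v\rangle\le\tfrac{21}8k^4\theta+\varepsilon\big(\|v-b\|+k^9\big)^2\le3k^4\theta\big(1+\theta^{-1}\|v-b\|^2\big).$$
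Lemma 2.3, with radius $\sqrt\theta=k^{-9}$, now yields
$$\Delta_m(b)\le(6k^4+k)k^{-9}\le k^{-2}.$$
The point $b$ does not depend on $m$, so this holds for every $m\ge n_0$. By (3), $r(b)\le1/k\le1/2$. This proves (9). ∎

Theorem 3.1 applies in particular to the operators considered in [10].

**Corollary 3.1.** *Let $C\subset H$ be nonempty, closed and convex, and let $T:C\to C$ be uniformly $\kappa$-Lipschitz and asymptotically pseudocontractive. Then $Fix(T)\ne\emptyset$ if and only if $T$ has a bounded orbit. In that case, for every $x\in C$,*
$$\frac1{2\kappa}\sup_{n}\|x-T^nx\|\le\operatorname{dist}(x,Fix(T))\le2\kappa K\limsup_{n\to\infty}\|x-T^nx\|.$$

*Proof.* Since $\tau_n\to1$, condition (A2) holds. The first inequality holds because $r$ is $2\kappa$-Lipschitz and vanishes on $Fix(T)$. The second follows from (3) and from (8) with $i=0$. ∎

Under (A2) the fixed point set need not be convex. An example is $T(a,b)=(a,\eta\sin a)$ on $\mathbb R^2$ with small $\eta>0$. It is nevertheless contractible, by the next corollary. The interpolation argument used here is standard (compare [12]).

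**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $Q$ is a retraction of $C$ onto $Fix(T)$ with $QT=TQ=Q$. It is Hölder continuous on bounded sets, with exponent $\beta=1/(3\log_2(2\kappa))$.*

*Proof.* The algebraic properties follow from Remark 3.1. Let $r(x),r(y)\le\rho$ and $0<\|x-y\|\le\rho$. Choose $i\ge0$ with $k^{3i}\le\rho/\|x-y\|<k^{3i+3}$. By (8) and Remark 3.1,
$$\|Qx-Qy\|\le(k^3/2)^i\|x-y\|+2K2^{-i}\rho\le2(1+2K)\rho^{1-\beta}\|x-y\|^\beta.\qquad∎$$

We end with two limits on possible extensions. First, the number $1+\varepsilon(\kappa)$ cannot be taken arbitrarily close to $\pi/2$ once $\kappa>\pi/2$.

**Example 3.1.** We perturb Baillon's map [1]. Let $C=\{x\in\ell^2:x\ge0,\ \|x\|\le1\}$ and let $S$ be the right shift. For small $\eta>0$, put $\vartheta(t)=\frac\pi2((1-\eta)t+\eta t^2)$. For $x=tu\in C$ with $t\ge0$ and $\|u\|=1$, define
$$Tx=\cos\vartheta(t)\,e_1+\sin\vartheta(t)\,Su.$$
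Then $\|Tx\|=1$ and $T^n=S^{n-1}T$, so $T$ has no fixed point.

For $t>0$, put $\lambda=t^{-1}\sin\vartheta\le\vartheta'$ and $\xi=-\sin\vartheta\,e_n+\cos\vartheta\,S^nu$. The derivative of $T^n$ at $x$ is
$$h\mapsto\lambda Vh+(\vartheta'-\lambda)\langle u,h\rangle\xi,$$
where $V$ is the isometry with $Vu=\xi$ and $V=S^n$ on $u^\perp$. Its norm is at most $\frac\pi2(1+\eta)$. Since $\langle u,\xi\rangle\le\cos\vartheta$, its quadratic form on unit vectors is at most
$$\vartheta'\cos^2(\vartheta/2)+\lambda\sin^2(\vartheta/2).$$
For $t\le1/4$ this is at most $\frac\pi2(1-\eta/2)$. On $[1/4,1]$ its maximum is below $\pi/2$ when $\eta=0$, and hence also for small $\eta$.

Integrating along segments, we obtain for each $\kappa>\pi/2$ a fixed point free, uniformly $\kappa$-Lipschitz map satisfying (1) with a constant $\tau_n=\tau<\pi/2$.

Second, assumptions on $T$ alone do not suffice in Corollary 3.1.

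**Example 3.2.** The convex function $\varphi(a,b)=\max\{2|a|,\sqrt{1+b^2}-b\}$ on $\mathbb R^2$ has no minimizer. Hence the Lipschitz monotone operator $A=8(I-\operatorname{prox}_{\varphi/8})$ has no zero. Since $A(\pm1,0)=(\pm2,0)$, the Lipschitz pseudocontraction $I-A$ interchanges $(1,0)$ and $(-1,0)$. It has a bounded orbit and no fixed point.

## 4. Conclusions

For every $\kappa\ge1$, a uniformly $\kappa$-Lipschitz self-map of a closed convex set in Hilbert space has a fixed point if it has a bounded orbit and satisfies (1) with $\limsup\tau_n<1+\varepsilon(\kappa)$. Its fixed point set then admits a global error bound and is a retract of the domain. Algorithm 3.1 uses a Banach limit, so it is an existence construction rather than a numerical method.

We have not determined the optimal threshold. For $\kappa>\pi/2$, Theorem 3.1 and Example 3.1 place it strictly between $1$ and $\pi/2$. We do not know whether it stays bounded away from $1$ as $\kappa\to\infty$.

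## References

[1] J.-B. Baillon, Quelques aspects de la théorie des points fixes dans les espaces de Banach I, Séminaire d'Analyse Fonctionnelle 1978–1979, École Polytechnique, Exp. VII.

[2] S. Bartz, H. H. Bauschke, S. M. Moffat and X. Wang, The resolvent average of monotone operators: dominant and recessive properties, SIAM J. Optim. 26 (2016), 602–634.

[3] F. E. Browder and W. V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces, Bull. Amer. Math. Soc. 72 (1966), 571–575.

[4] R. S. Burachik and B. F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, Set-Valued Anal. 7 (1999), 117–132.

[5] K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972), 171–174.

[6] K. Goebel and W. A. Kirk, A fixed point theorem for transformations whose iterates have uniform Lipschitz constant, Studia Math. 47 (1973), 135–140.

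[7] E. A. Lifshitz, Fixed point theorems for operators in strongly convex spaces, Voronezh. Gos. Univ. Trudy Mat. Fak. 16 (1975), 23–28 (in Russian).

[8] Ma Yicen, The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces, arXiv:2612.05799 (2026).

[9] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991), 407–413.

[10] H. Shen, Y. Chen and Z. Yao, An iterative scheme for solving fixed point problem of asymptotically pseudocontractive operators and variational inequalities.

[11] W. Takahashi, A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space, Proc. Amer. Math. Soc. 81 (1981), 253–256.

[12] A. Wiśnicki, Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces, Topol. Methods Nonlinear Anal. 43 (2014), 89–96.

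[13] H. Zhou, Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces, Nonlinear Anal. 70 (2009), 3140–3145.

[14] The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space, arXiv:2612.23254 (2026).
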